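\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ourparagraph}[1]{\smallskip\noindent\textbf{{#1}.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\V}{V}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\Poi}{Poi}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{center}
{\Large \bf Digital Goods Auctions with Arbitrary I.I.D.\ Bids:\\ Tight Privacy Analysis}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a digital goods auction, the seller announces the single price that maximises her revenue on the submitted bids. Even when it is computed securely, this price is one of the bids and depends on all of them. Ah-Fat and Huth measured the resulting leakage for two and three uniformly distributed bids. We ask how much worse it can be under an unfavourable prior, and when the attacker also knows every bid but the targeted one. For $n$ independent bids with any common distribution, whose most likely value has probability $v$, we prove that the best chance of guessing the targeted bid lies between $\max\{v,1/n\}$ and $\max\{v,1/n\}+C\min\{v,\sqrt{v/n}\}$, where $C$ is an absolute constant. The posterior min-entropy is thus the smaller of the prior min-entropy and $\log n$, up to an absolute additive constant. Under the same assumption, redrawing one bid leaves the price exactly unchanged except with probability $O(1/\sqrt n)$, uniformly in the prior. In the worst case over priors, both error terms have the optimal order, the first for every $n\ge2$ and $v\le 1/2$.
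\end{abstract}

\section{Introduction}

Secure Multi-Party Computation (SMC) hides everything about the inputs of a function except what its output implies. Ah-Fat and Huth \cite{AH20} studied this remaining leakage for the optimal sales price $O$ of a digital goods auction. For bids that are uniform on $\{1,\dots,m\}$, they showed that the min-entropy $\HH(X\mid O)$ of a targeted bid $X$ tends to $\log n$ as $m$ grows when the number $n$ of bidders is two or three. They conjectured the same limit for all $n$.

A bidder who wants to rely on such an analysis faces two difficulties. She rarely knows the distribution of the bids, and some distributions make many prices almost equally profitable, so that a single bid could decide between them. Also, SMC is meant to protect her when other participants pool their knowledge. Is there a prior under which the price gives away much more than in the uniform case? Does it help the attacker to know the vector $Y$ of all the other bids?

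We show that the answer to both questions is essentially no. Let the $n\ge2$ bids be independent with a common, arbitrary distribution on $(0,\infty)$, and let $v$ be the mass of its largest atom. Write $\V$ for the best probability of guessing $X$ in one try. Theorem \ref{thm:main} states that
\[
\max\Big\{v,\frac1n\Big\}\le \V(X\mid O)\le \V(X\mid O,Y)\le \max\Big\{v,\frac1n\Big\}+C\min\Big\{v,\sqrt{\frac vn}\Big\}
\]
for an absolute constant $C$. In particular,
\[
\HH(X\mid O,Y)=\min\{\HH(X),\log n\}-O(1),
\]
and the $O(1)$ term vanishes as $nv\to0$ and as $nv\to\infty$.

An attacker may be content with less than the exact bid. Theorem \ref{thm:stable} covers this case: for every such prior there is a fixed dummy bid that can replace $X$ without changing the price at all, except with probability $C/\sqrt n$. Theorem \ref{thm:tight} gives priors that attain both error terms up to a constant factor, the first for every $v\le1/2$. Throughout, probabilities are taken over all the bids. The attacker may read the other bids but does not choose them.

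Since the prior is arbitrary, we cannot locate the price or describe the revenue curve around it. We work instead with the set of prices that $r$ bidders can impose by all bidding that price. A recursion between $r$ and $2r$ bounds the size of this set for all priors at once.

Section \ref{sec:related} reviews earlier work, and Sections \ref{sec:back} and \ref{sec:digital} set up the model. Section \ref{sec:impose} studies the prices that can be imposed, and Section \ref{sec:high} compares the effects of high and low bids. The main theorems are derived in Section \ref{sec:main} and shown to be tight in Section \ref{sec:tight}. Sections \ref{sec:discu} and \ref{sec:conclu} discuss the assumptions and conclude.

\section{Related Works}
\label{sec:related}

\ourparagraph{Quantitative Information Flow}
We use min-entropy as in Smith \cite{Smith}, and gain functions as in Alvim et al.\ \cite{ACPS}. The closest work is \cite{AH20}, whose question we extend. It proves that replacing a bid by the sales price preserves that price, and our Lemma \ref{lem:moves}(a) is a variant of this observation. Its two conjectures amount to $\V(X\mid O)=1/n+O(1/m)$ for fixed $n$ and uniform bids. This follows from Theorem \ref{thm:main}, but it also follows from that observation, symmetry and the rarity of ties. Our contribution is the uniformity in the prior and in $n$, together with the stronger attacker.

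\ourparagraph{Differential and Noiseless Privacy}
McSherry and Talwar \cite{MT} obtain privacy on every bid profile by randomising the price, at some cost in revenue. Noiseless privacy \cite{BBGLT,BGKS} relies on the randomness of the data, and in particular on records that the attacker does not know. We also leave the output exact, but our attacker knows all the other records. In exchange, our guarantee holds on average.

\ourparagraph{Incentives under the Optimal Price}
Lavi, Sattath and Zohar \cite{LSZ} studied the fraction by which one bidder can lower the price, and Yao \cite{Yao} proved that its average tends to zero for every i.i.d.\ prior. For a guarded version of the price, Deng et al.\ \cite{DLLQWY} bounded a worst-case version of this fraction by $O(n^{-1/3}\log^2n)$ for priors on a fixed interval $[1,b]$, and by $O(n^{-1/2}\log^3n)$ for priors with monotone hazard rate. These results concern the \emph{size} of a price change. An attacker who knows $Y$ sees any change, however small, so we need the probability that a change occurs. Our use of fluctuating bid counts to break near-ties is in the spirit of \cite{Yao}, and one of our lower bounds adapts the two-point example of \cite{LSZ}.

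\ourparagraph{Maximisers of Random Processes}
Cube-root asymptotics \cite{KP} describe maximisers of empirical processes whose mean is smooth and has a unique maximum. Neither property is available here. We use standard tools, namely the insertion and deletion of random points and likelihood ratios of Poisson processes \cite{LP}.

\section{Background}
\label{sec:back}

Let $X=X_1$ be the targeted bid and let $Y=(X_2,\dots,X_n)$ be the spectators' bids. For an observation $Z$, the vulnerability and the min-entropy of $X$ are
\[
\V(X\mid Z)=\sup_g\PP(g(Z)=X),\qquad \HH(X\mid Z)=-\log\V(X\mid Z),
\]
where $g$ ranges over measurable functions. For discrete bids this agrees with the definition in \cite{AH20}.

\begin{assumption}
\label{ass:iid}
We have $n\ge2$, and the bids are independent with a common distribution $\mu$ on $(0,\infty)$.
\end{assumption}

We write $v=\V(X)=\max_x\mu(\{x\})$ and $\HH(X)=-\log v$, allowing $v=0$. The letter $C$ denotes an absolute constant that may change from line to line, and $\Leb$ is Lebesgue measure.

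\section{Digital Goods Auctions}
\label{sec:digital}

The sales price $f(x_1,\dots,x_n)$ is the lowest $p$ that maximises $p\cdot|\{i: x_i\ge p\}|$, and $O=f(X,Y)$.

\subsection{Ranks}

Write $X_i=G(U_i)$, where $G\colon(0,1)\to(0,\infty)$ is non-increasing and the \emph{ranks} $U_i$ are independent and uniform. A small rank is thus a high bid. A \emph{configuration} $\omega$ is a finite multiset in $(0,1)$. We write $\omega(I)$ for its number of points in $I$, $N_\omega(y)=\omega((0,y])$, and $\delta_u$ for a single point at $u$. A configuration of $k$ independent uniform points is denoted by $\omega_k$.

We will sometimes restrict attention to an interval of ranks. The bidders to its left then buy at every price under consideration. To allow for $t\ge0$ such buyers, define the revenue
\[
R_t(y;\omega)=G(y)\,(t+N_\omega(y)),\qquad y\in[0,1).
\]
Whenever $t>0$ is used, $G$ is a finite, positive, non-increasing function on $[0,1)$. For $t=0$ we set $R_0(0;\omega)=0$. Let $\tau_t(\omega)$ be the largest maximiser of the revenue among the \emph{candidates} $\omega\cup\{0\}$. Since $G$ is non-increasing, $\tau_t(\omega)$ maximises the revenue over all of $[0,1)$. The sales price for the ranks $\omega$ is $G(\tau_0(\omega))$, also when $\mu$ has atoms.

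\begin{definition}
Given a finite non-empty set $T$ of non-negative integers, let
\[
D_0(\omega)=\{\tau_t(\omega):t\in T\},\qquad
D_r(\omega)=\{u\in(0,1): u\in D_0(\omega+r\delta_u)\}\quad(r\ge1).
\]
\end{definition}

For $T=\{0\}$, the set $D_r(\omega)$ consists of the ranks that $r$ further bidders can impose by bidding them. It is always a finite union of intervals, possibly degenerate.

\begin{lemma}
\label{lem:moves}
The following hold for all $G$ and $T$.
\begin{enumerate}
\item[(a)] If $u\in D_r(\omega)$ with $r\ge0$, and $\sigma\subseteq\omega$ consists of $j\ge1$ points in $(0,u]$, then $u\in D_{r+j}(\omega-\sigma)$.
\item[(b)] If $u\in D_r(\omega)$ with $r\ge1$, and $\sigma$ consists of $r$ points in $[a,u]$, then $D_0(\omega+\sigma)$ meets $[a,u]$.
\item[(c)] If $u=\tau_t(\omega)$, $t'\ge t$, and all points of $\sigma$ lie in $(0,u]$, then $\tau_{t'}(\omega+\sigma)\le u$.
\end{enumerate}
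\end{lemma}

\begin{proof}
For (a) and (b), choose $t\in T$ with $u=\tau_t(\omega+r\delta_u)$, and let $R$ be the corresponding optimal revenue.

(a) Moving the points of $\sigma$ to $u$ creates no new candidate. It preserves the revenue on $[u,1)$ and does not increase it on $[0,u)$.

(b) In $\omega+\sigma$, the last point of $[a,u]$ has revenue at least $R$. Candidates smaller than $a$ have revenue at most $R$, and candidates larger than $u$ have revenue less than $R$.

(c) Let $y>u$ be a candidate, so that $R_t(y;\omega)<R_t(u;\omega)$. The numbers of buyers at $u$ and at $y$ increase by the same amount. As $G(u)\ge G(y)$, the strict inequality persists.
\end{proof}

\subsection{The Price as a Function of One Bid}
\label{sec:pieces}

Take $T=\{0\}$ and let $\omega$ consist of the $n-1$ spectators' ranks. We put
\[
D=D_1(\omega),\qquad u_0=\tau_0(\omega),\qquad u_+=\sup D,\qquad \pi(x)=\tau_0(\omega+\delta_x).
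\]
Thus $D$ is the set of fixed points of $\pi$, and $O=G(\pi(U_1))$. The ranks are almost surely distinct, so symmetry gives
\begin{equation}
\label{eq:lebD}
\E\Leb(D)=\PP(\pi(U_1)=U_1)=1/n.
\end{equation}

\begin{lemma}
\label{lem:pi}
We have $u_0\in D$. If $D$ meets $[x,1)$ then $\pi(x)=\min(D\cap[x,1))$. Otherwise $\pi(x)=u_0$.
\end{lemma}

\begin{proof}
Adding a point at $u_0$ does not change the revenue on $[0,u_0)$, so Lemma \ref{lem:moves}(c) gives $\pi(u_0)=u_0$. By part (b), we have $x\le\pi(x)\le u$ for every $u\in D\cap[x,1)$. By part (a), $\pi(x)\ge x$ implies $\pi(x)\in D$. This proves the second claim, and shows that $\pi(x)<x$ in the remaining case. Deleting $x$ then preserves the revenue on $[0,x)$ and does not increase it elsewhere, so $\pi(x)=u_0$.
\end{proof}

The complement of $D$ in $(0,1)$ therefore splits into finitely many intervals, which we call \emph{pieces}:
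\[
J_u=\{x<u:\pi(x)=u\}\quad(u\in\omega\cap D),\qquad B=\{x: D\cap[x,1)=\emptyset\}.
\]
A non-empty $J_u$ has right endpoint $u$, and $B$ has length $1-u_+$. The \emph{label} of a piece is the value of $\pi$ on it, which is $u$ for $J_u$ and $u_0$ for $B$. An attacker who knows $Y$ learns no more than $\pi(U_1)$. Our aim is to show that the long pieces usually all have the same label.

\section{Prices that Bidders Can Impose}
\label{sec:impose}

The \emph{cells of mesh $w$} are the non-empty sets $I_c=[cw,(c+1)w)\cap[0,1)$, for integers $c\ge0$.

\subsection{A Bound for All Priors}

In this subsection $G$, $T$ and $n\ge1$ are arbitrary. We put $h=\E|D_0(\omega_n)|\ge1$ and $C_0=6e^9$. Note that $h=1$ when $T=\{0\}$.

\begin{lemma}
\label{lem:cells}
For $1\le r\le n$, let $z(r)$ be the expected number of cells of mesh $r^2/n$ that meet $D_r(\omega_{n-r})$. Then $z(r)\le C_0h$.
\end{lemma}

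\begin{proof}
We use downward induction on $r$. Let $w=r^2/n$. If $w\ge1/4$ there are at most four cells. Assume that $w<1/4$, so that $2r\le n$.

Fix a cell $I_c$ with $c\ge1$, and let $\cA_c$ be the event that it meets $D_r(\omega_{n-r})$. We split this event according to the number $j$ of points in $I_{c-1}$. Write $b_k(j)=\binom kjw^j(1-w)^{k-j}$.

\ourparagraph{Case 1} Suppose that $j\le r^2+8r$. Add $r$ independent uniform points to $I_{c-1}$. This turns the law of $\omega_{n-r}$ given the count $j$ into the law of $\omega_n$ given the count $j+r$. On $\cA_c$, Lemma \ref{lem:moves}(b) shows that $D_0$ of the new configuration meets $I_{c-1}\cup I_c$. Moreover,
\[
\frac{b_{n-r}(j)}{b_n(j+r)}=\prod_{i=1}^r\frac{j+i}{(n-r+i)w}
\le\Big(1+\frac9r\Big)^r\Big(1-\frac rn\Big)^{-r}\le\frac{e^9}{1-w}\le\frac43e^9.
\]

\ourparagraph{Case 2} Suppose that $j>r^2+8r$. Delete $r$ randomly chosen points from $I_{c-1}$. This yields the law of $\omega_{n-2r}$ given the count $j-r$. On $\cA_c$, Lemma \ref{lem:moves}(a) shows that $D_{2r}$ of the new configuration meets $I_c$. Moreover,
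\[
\frac{b_{n-r}(j)}{b_{n-2r}(j-r)}=\prod_{i=0}^{r-1}\frac{(n-r-i)w}{j-i}\le\Big(1+\frac7r\Big)^{-r}\le\frac18.
\]

\ourparagraph{Conclusion} Summing over $j$ gives
\[
\PP(\cA_c)\le\tfrac43e^9\,\PP\big(D_0(\omega_n)\text{ meets }I_{c-1}\cup I_c\big)+\tfrac18\,\PP\big(D_{2r}(\omega_{n-2r})\text{ meets }I_c\big).
\]
We now sum over $c$ and add $1$ for the cell $I_0$. A cell of mesh $4w$ consists of at most four cells of mesh $w$, so
\[
z(r)\le1+\tfrac83e^9h+\tfrac12z(2r)\le3e^9h+\tfrac12C_0h=C_0h.\qedhere
\]
\end{proof}

It follows that bids do not accumulate just above an optimal price.

\begin{lemma}
\label{lem:crowd}
For every $s>0$ and every integer $j\ge1$,
\[
\E\sum_{u\in D_0(\omega_n)\cap\omega_n}\binom{\omega_n([u-s,u))}{j}\le C_0h\,(j+1)^2\,\frac{(ns)^j}{j!}.
\]
\end{lemma}

\begin{proof}
We may assume that $j<n$. There are at most $n\cdot n^j/j!$ ways to choose the bidder at $u$ and a set of $j$ others. If a choice contributes, then these $j$ ranks lie in $[u-s,u)$, and by Lemma \ref{lem:moves}(a) the rank $u$ lies in $D_{j+1}$ of the remaining $n-j-1$ points. This has probability at most $s^j\,\E\Leb(D_{j+1}(\omega_{n-j-1}))$, which is at most $s^jC_0h(j+1)^2/n$ by Lemma \ref{lem:cells}.
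\end{proof}

\subsection{Counting Long Pieces}

We return to the notation of Section \ref{sec:pieces}. For $d>0$, let $\kappa(d)$ be the expected number of pieces $J_u$ longer than $d$. Let $k(d)$ be the largest size of a subset of $D\cap[d,1)$ whose points are pairwise at distance at least $d$.

\begin{lemma}
\label{lem:gaps}
We have $\kappa(d)\le4C_0$ for all $d>0$, and $\E(k(d)-1)^+\le C/\sqrt{nd}$ for all $d\ge1/n$.
\end{lemma}

\begin{proof}
Let $\omega_n=\omega+\delta_{U_1}$ and $\tau=\pi(U_1)$. By symmetry and Lemma \ref{lem:crowd} with $j=1$,
\[
d\,\kappa(d)\le\PP(0<\tau-U_1\le d)=\tfrac1n\,\E\,\omega_n([\tau-d,\tau))\le4C_0d.
\]
This is the first claim. We next show that
\begin{equation}
\label{eq:kappa}
\kappa(s)\le\PP(u_+>s)+C/\sqrt{ns}\qquad\text{for all }s>0.
\end{equation}
By the first claim we may assume that $2/n\le s<1$. Take $r=\lfloor\sqrt{ns/2}\rfloor$ and cells of mesh $w=r^2/n\le s/2$. Let $M$ be the number of points of $\omega_n$ in the cell preceding that of $\tau$, with $M=0$ if $\tau\in I_0$. We count ordered $r$-tuples of such points. Lemmas \ref{lem:moves}(a) and \ref{lem:cells} give
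\[
\E\big[M(M-1)\cdots(M-r+1)\big]\le(nw)^r\sum_{c\ge1}\PP\big(D_r(\omega_{n-r})\text{ meets }I_c\big)\le C_0r^{2r}.
\]
If $M=r^2+r+y$ with $y\ge0$, the product on the left is at least $(r^2+y)^r\ge r^{2r}y/r$. Hence $\E(M-r^2)^+\le(1+C_0)r$.

If $J_u$ is longer than $s$, then $u>s$ and $J_u$ contains the whole cell preceding that of $u$. The probability that $\tau>s$ and $U_1$ lies in the cell preceding that of $\tau$ is therefore at least $w\kappa(s)$. By symmetry,
\[
w\,\kappa(s)\le\tfrac1n\,\E[M\mathbf 1_{\tau>s}]\le w\,\PP(\tau>s)+(1+C_0)\,r/n.
\]
Since $\tau\le u_+$ and $r\ge\sqrt{ns/8}$, this proves (\ref{eq:kappa}).

Now let $\psi$ be the measure of the set of $x\in(0,1)$ such that $D$ meets $[x,x+d]$. By Lemma \ref{lem:pi},
$\psi=\Leb(D)+\sum_u\min\{d,\Leb(J_u)\}$. For $d\ge1/n$, Equations (\ref{eq:lebD}) and (\ref{eq:kappa}) yield
\[
\E\psi=\frac1n+\int_0^d\kappa(s)\,\mathrm ds\le\E\min\{d,u_+\}+C\sqrt{d/n}.
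\]
The definition of $\psi$ gives both $\psi\ge\min\{d,u_+\}$ and $\psi\ge d\,k(d)$. Thus $d\,(k(d)-1)^+\le\psi-\min\{d,u_+\}$, and the second claim follows.
\end{proof}

\section{High Bids and Low Bids}
\label{sec:high}

Lemma \ref{lem:gaps} shows that two long pieces $J_u$ are rare. It remains to compare a long $J_u$ with the piece $B$ of low bids. The delicate event is that their labels are different but very close. We first show that, on a short interval of ranks, the optimum takes few values as the number of higher bids varies.

\subsection{Counting Optimal Prices}

\begin{lemma}
\label{lem:few}
There is an absolute constant $K\ge1$ with the following property. Let $\Pi$ be a Poisson process of intensity $\lambda\ge1$ on $(0,1)$, and let $T=\{t_0,\dots,t_1\}$ with
\[
t_0\ge K\lambda,\qquad 0\le t_1-t_0\le\frac{t_0}{K\sqrt\lambda}.
\]
Then $\E|D_0(\Pi)|\le C$ for every non-increasing $G\colon[0,1)\to(0,\infty)$.
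\end{lemma}

\begin{proof}
The idea is to insert a few points so that a given element of $D_0(\Pi)$, or a point next to it, becomes optimal for the single value $t_1$.

\ourparagraph{Step 1: sparse points} Fix an absolute constant $A$ with $C_0\sum_{j\ge1}(j+1)^2(e/A)^j\le1/2$, and put $a=2A$. Call $u\in D_0(\Pi)\cap\Pi$ \emph{sparse} if $\Pi([u-s,u))\le a\lambda s$ for all $s>0$. Let $S$ be the number of sparse points.

Condition on $|\Pi|=k$ with $1\le k\le2\lambda$, and let $h$ be the conditional mean of $|D_0(\Pi)|$. If $u\in D_0(\Pi)\cap\Pi$ is not sparse, then $\Pi([u-j/(Ak),u))\ge j$ for some $j\ge1$. By Lemma \ref{lem:crowd} and $j^j/j!\le e^j$, the expected number of such $u$ is at most $h/2$. Counting also the candidate $0$, we get $h\le2+2\,\E[S\mid|\Pi|=k]$. This holds for $k=0$ as well. For $k>2\lambda$ we use $|D_0(\Pi)|\le k+1\le2(k-\lambda)^2/\lambda+1$. Altogether, $\E|D_0(\Pi)|\le5+2\,\E S$.

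Take cells of mesh $1/\lambda$, and let $\cA_c$ be the event that $I_c$ contains a sparse point. A cell contains at most $a+1$ sparse points, as one sees by considering the last of them. It thus suffices to show that $\sum_{c\ge1}\PP(\cA_c)\le C$.

\ourparagraph{Step 2: insertion} Fix a cell $I_c$ with $c\ge1$ and let $q=(c-1)/\lambda$. Let $\sigma$ be a Poisson process of intensity $\sqrt\lambda$ on $(0,q)$ and let $Z$ be uniform on $I_{c-1}$, with $\Pi$, $\sigma$ and $Z$ independent. Put $\Pi'=\Pi+\sigma+\delta_Z$.

For a unit-rate Poisson counting process $P$, the strong law gives $\inf_{s\ge0}(1+P(s))/(1+s)>0$ almost surely. Together with Markov's inequality, this provides an absolute constant $\gamma\in(0,1]$ such that, with probability at least $1/2$,
\begin{equation}
\label{eq:sigma}
|\sigma|\le4\sqrt\lambda\qquad\text{and}\qquad1+\sigma((q-s,q))\ge\gamma(1+\sqrt\lambda\,s)\quad\text{for all }0<s\le q.
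\end{equation}
Define $K=5(1+2a)/\gamma$ and $\theta=5/(K\sqrt\lambda)$.

Suppose that $\cA_c$ and (\ref{eq:sigma}) hold, and let $u=\tau_t(\Pi)\in I_c$ be sparse, with $t\in T$. Consider any $y=q-s\in[0,q)$ and put $j=\Pi((y,u])$. As $u-y\le s+2/\lambda$, sparseness gives $j\le(1+2a)(1+\lambda s)$. Hence $\theta j\le\gamma(1+\sqrt\lambda\,s)$, and (\ref{eq:sigma}) yields
\[
\Pi'((y,u])\ge(1+\theta)j.
\]
The hypotheses on $T$ give $t_1-t+|\sigma|\le\theta t_0$, and so
\[
t_1+N_{\Pi'}(y)\le(1+\theta)(t+N_\Pi(y)).
\]
Combining these two bounds with the optimality of $u$, we obtain
\[
\frac{t_1+N_{\Pi'}(u)}{t_1+N_{\Pi'}(y)}\ge1+\frac{j}{t+N_\Pi(y)}=\frac{t+N_\Pi(u)}{t+N_\Pi(y)}\ge\frac{G(y)}{G(u)}.
\]
Thus $R_{t_1}(u;\Pi')\ge R_{t_1}(y;\Pi')$ for all $y<q$. With Lemma \ref{lem:moves}(c), it follows that $\tau_{t_1}(\Pi')\in[q,u]\subseteq I_{c-1}\cup I_c$. Sparseness also gives $\Pi'(I_{c-1})\le2a+1$.

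\ourparagraph{Step 3: change of measure} The law of $\Pi'$ has density $\Pi(I_{c-1})L(q)$ with respect to that of $\Pi$, where
\[
L(q)=(1+\lambda^{-1/2})^{N_\Pi(q)}e^{-\sqrt\lambda\,q}.
\]
The process $L$ is a martingale on $[0,1]$ with $\E L(1)^2=e$. By Doob's inequality, its supremum $L^*$ satisfies $\E L^*\le2\sqrt e$. Step 2 now gives
\[
\tfrac12\PP(\cA_c)\le(2a+1)\,\E\big[L^*\,\mathbf 1\{\tau_{t_1}(\Pi)\in I_{c-1}\cup I_c\}\big].
\]
Summing over $c$, we find $\sum_{c\ge1}\PP(\cA_c)\le8(2a+1)\sqrt e$.
\end{proof}

\subsection{Raising and Lowering the Price}

We again use the notation of Section \ref{sec:pieces}.

\begin{lemma}
\label{lem:rise}
Let $0<d<1/2$. The probability that some $u\in D$ satisfies $d\le u<u_0\le1-d$ is at most $C/\sqrt{nd}$.
\end{lemma}

\begin{proof}
Put $\nu=n-1$ and $\beta=1/(2K)$. We may assume that $\beta\nu d\ge2$, as the claim is otherwise trivial for large $C$. If $u_0-u\ge\beta d/2$ then $k(\beta d/2)\ge2$, which has probability at most $C/\sqrt{nd}$ by Lemma \ref{lem:gaps}. It remains to treat $u_0-u<\beta d/2$.

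Let $\rho(s)=\beta\min\{s,1-s\}$. Define $s_0=d$ and $s_{i+1}=s_i+\rho(s_i)/2$, and consider the indices with $s_i\le1-d$. For one of them $u\in[s_i,s_{i+1})$. As $\rho(s_i)\ge\beta d$, we then have $s_i\le u<u_0<s_i+\rho(s_i)$.

Fix $s=s_i$ and $\rho=\rho(s)$. Let $t=N_\omega(s)$, and let $\tilde\omega$ be the part of $\omega$ in $(s,s+\rho)$, rescaled to $(0,1)$ and given the price function $y\mapsto G(s+\rho y)$. Suppose that $s\le u<u_0<s+\rho$ for some $u\in D$. Then $\tau_t(\tilde\omega)$ is the image of $u_0$. Since $\pi(u)=u<u_0$, we also have
\[
G(u)(N_\omega(u)+1)>G(u_0)(N_\omega(u_0)+1).
\]
Therefore
\begin{equation}
\label{eq:switch}
\tau_{t+1}(\tilde\omega)\ne\tau_t(\tilde\omega).
\end{equation}

We first bound the probability of (\ref{eq:switch}) when $\omega$ is replaced by a Poisson process of intensity $\nu$. Then $t$ is $\Poi(\nu s)$, and $\tilde\omega$ is an independent Poisson process of intensity $\lambda=\nu\rho$, where $1\le\lambda\le\nu s/(2K)$. Split the integers that are at least $\nu s/2$ into consecutive blocks of length
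\[
\ell=\Big\lceil\frac{\nu s}{2K\sqrt\lambda}\Big\rceil\ge\frac{\sqrt{\nu s}}{2K}.
\]
Each block $T$ satisfies the hypotheses of Lemma \ref{lem:few}. By Lemma \ref{lem:moves}(c), $\tau_t(\tilde\omega)$ is non-increasing in $t$. So at most $|D_0(\tilde\omega)|$ values $t\in T$ satisfy (\ref{eq:switch}), and their expected number is at most $C$.

The mass function $p$ of $\Poi(\nu s)$ is unimodal, with $\max p\le C/\sqrt{\nu s}$. Its maximum on a block is at most its average plus its variation on that block. The block maxima thus sum to at most $1/\ell+2\max p\le C/\sqrt{\nu s}$. Chebyshev's inequality gives $\PP(t<\nu s/2)\le4/(\nu s)$. Hence (\ref{eq:switch}) has probability at most $C/\sqrt{\nu s}$ in the Poisson model.

The event (\ref{eq:switch}) depends only on the points in $(0,s+\rho)$. On configurations with $j$ such points, the density of their true law with respect to the Poisson law is
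\[
\frac{\PP\big(\Poi(\nu(1-s-\rho))=\nu-j\big)}{\PP(\Poi(\nu)=\nu)}\le\frac{C}{\sqrt{1-s}},
\]
by Stirling's formula and $\rho\le(1-s)/2$. The true probability of (\ref{eq:switch}) is therefore at most $C/\sqrt{ns(1-s)}$.

Finally, for each integer $j\ge0$, at most $C$ of the points $s_i$ satisfy $2^jd\le\min\{s_i,1-s_i\}<2^{j+1}d$. The sum over $i$ is thus at most $C\sum_{j\ge0}(n2^jd)^{-1/2}\le C/\sqrt{nd}$.
\end{proof}

\begin{lemma}
\label{lem:fall}
Let $0<d<1/2$. The probability that $u_0<d/2$ and $d<u_+<1-d$ is at most $2/\sqrt{nd}$.
\end{lemma}

\begin{proof}
Call this event $\mathcal F$, and let $W=(d/2,d)$ and $W'=(1-d/2,1)$. For $x>d/2$, Lemma \ref{lem:pi} shows that $\pi(x)<d/2$ if and only if $x\in B$ and $u_0<d/2$. As $B$ is a final segment of $(0,1)$, the difference $\Leb(W'\cap B)-\Leb(W\cap B)$ is non-negative. On $\mathcal F$ it equals $d/2$. With $\omega_n=\omega+\delta_{U_1}$ and $\tau=\pi(U_1)$, symmetry gives
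\begin{align*}
\tfrac d2\,\PP(\mathcal F)&\le\PP(U_1\in W',\ \tau<d/2)-\PP(U_1\in W,\ \tau<d/2)\\
&\le\tfrac1n\,\E\,|\omega_n(W')-\omega_n(W)|\le\sqrt{d/n},
\end{align*}
since the difference of the two counts has mean $0$ and variance $nd$.
\end{proof}

\section{Leakage under an Arbitrary Prior}
\label{sec:main}

Let $\hat u$ be the label of the leftmost longest piece, or $u_0$ if all pieces are empty. It depends only on the spectators' ranks. Let $Q(d)$ be the number of pieces longer than $d$ whose label is not $\hat u$.

\begin{lemma}
\label{lem:Q}
For all $d>0$, we have $\E Q(d)\le C\min\{1,1/\sqrt{nd}\}$.
\end{lemma}

\begin{proof}
Let $k'$ be the number of pieces $J_u$ longer than $d$. At most $k'+1$ pieces are longer than $d$, and $Q(d)$ does not count the longest. So $Q(d)\le k'$, and $\E Q(d)\le4C_0$ by Lemma \ref{lem:gaps}. Since $Q(d)=0$ for $d\ge1/2$, we may now assume that $2/n\le d<1/2$.

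\ourparagraph{Case 1} Suppose that $k'\ge2$. The right endpoints of these $k'$ pieces lie in $D\cap[d,1)$ and are more than $d$ apart. Hence $Q(d)\le k'\le2(k(d)-1)^+$, and Lemma \ref{lem:gaps} bounds the contribution of this case by $C/\sqrt{nd}$.

\ourparagraph{Case 2} Suppose that $k'=Q(d)=1$. Then $B$ and some $J_u$ with $u\ne u_0$ are both longer than $d$, so that $d<u\le u_+<1-d$. If $u<u_0$, the event of Lemma \ref{lem:rise} occurs. If $u>u_0$, then $u-u_0>d$, because $u_0\in D$ does not lie in $J_u$. In that case either $u_0\ge d/2$ and $k(d/2)\ge2$, or the event of Lemma \ref{lem:fall} occurs. Each of these three events has probability at most $C/\sqrt{nd}$.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that, for $n\ge2$ independent bids with any common distribution on $(0,\infty)$ whose largest atom has mass $v$,
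\[
\max\Big\{v,\frac1n\Big\}\le\V(X\mid O)\le\V(X\mid O,Y)\le\max\Big\{v,\frac1n\Big\}+C\min\Big\{v,\sqrt{\frac vn}\Big\}.
\]
\end{theorem}

\begin{proof}
Guessing a most likely value succeeds with probability $v$. Guessing $O$ succeeds with probability at least $1/n$, by (\ref{eq:lebD}). The middle inequality is immediate.

For the last one, fix a strategy $g(O,Y)$ and condition on $U_2,\dots,U_n$. The guess is the same on all pieces with a given label, and every level set of $G$ has measure at most $v$. The pieces labelled $\hat u$ thus contribute at most $v$ in total to the probability of success. Any other piece $J$ contributes at most $\min\{v,\Leb(J)\}$, and $D$ contributes at most $\Leb(D)$. By (\ref{eq:lebD}) and Lemma \ref{lem:Q},
\[
\V(X\mid O,Y)\le v+\frac1n+\int_0^v\E Q(s)\,\mathrm ds\le v+\frac1n+C\min\{v,\sqrt{v/n}\}.
\]
It remains to note that $\min\{v,1/n\}\le\min\{v,\sqrt{v/n}\}$.
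\end{proof}

\begin{corollary}
\label{cor:entropy}
Under Assumption \ref{ass:iid}, both $\HH(X\mid O)$ and $\HH(X\mid O,Y)$ lie between
\[
\min\{\HH(X),\log n\}-C\min\{nv,(nv)^{-1/2}\}\qquad\text{and}\qquad\min\{\HH(X),\log n\}.
\]
The error term is at most $C$, and is read as $0$ when $v=0$.
\end{corollary}

\begin{proof}
Divide the inequalities of Theorem \ref{thm:main} by $\max\{v,1/n\}$ and take logarithms.
\end{proof}

The same lemma shows that the targeted bid rarely has any effect on the output.

\begin{theorem}
\label{thm:stable}
Under Assumption \ref{ass:iid}, let $X'$ have law $\mu$ and be independent of all the bids. Then, for an absolute constant $C$,
\[
\PP\big(f(X,Y)\ne f(X',Y)\big)\le C/\sqrt n.
\]
In particular, there is a bid $x_0$, depending only on $\mu$ and $n$, with $\PP(O\ne f(x_0,Y))\le C/\sqrt n$.
\end{theorem}

\begin{proof}
The pieces with a label other than $\hat u$ have total length $\int_0^1Q(s)\,\mathrm ds$. Hence
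\[
\PP(\pi(U_1)\ne\hat u)\le\frac1n+\int_0^1\E Q(s)\,\mathrm ds\le\frac C{\sqrt n}.
\]
The same bound holds for the rank of $X'$. Outside these two events, both prices equal $G(\hat u)$. The last claim follows by averaging over $X'$.
\end{proof}

\begin{corollary}
Under Assumption \ref{ass:iid}, let $\Gamma(\alpha,x)\in[0,1]$ be a measurable gain for taking action $\alpha$ when the targeted bid is $x$. Then every strategy $g$ satisfies
\[
\E\,\Gamma(g(O,Y),X)\le\sup_\alpha\E\,\Gamma(\alpha,X)+C/\sqrt n.
\]
\end{corollary}

\begin{proof}
The action $g(f(x_0,Y),Y)$ is independent of $X$, and it differs from $g(O,Y)$ with probability at most $C/\sqrt n$.
\end{proof}

\section{Matching Lower Bounds}
\label{sec:tight}

The error term of Theorem \ref{thm:main} is needed even for an attacker who sees only the price.

\begin{theorem}
\label{thm:tight}
For all $n\ge2$ and $0<v\le1/2$, there is a finitely supported common prior with largest atom of mass $v$ for which
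\[
\V(X\mid O)\ge\max\Big\{v,\frac1n\Big\}+\frac16\min\Big\{v,\sqrt{\frac vn}\Big\}.
\]
Moreover, for the uniform prior on $\{1,2\}$, we have $\PP(f(X,Y)\ne f(X',Y))\ge1/(4\sqrt n)$.
\end{theorem}

\begin{proof}
The attacker guesses $O$. By symmetry, $n\,\PP(X=O)$ is the expected number of bids equal to the price.

\ourparagraph{Case 1} Let $v\ge1/n$. Put mass $v$ on each of $1$ and $2$, and split the rest into finitely many atoms of mass at most $v$ in $(0,1/n)$. Let $M_1$ and $M_2$ count the bids equal to $1$ and $2$. Unless both vanish, the price is $2$ if $M_2>M_1$ and is $1$ otherwise. So at least $\max\{M_1,M_2\}$ bids equal the price. The difference $\Delta=M_1-M_2$ satisfies $\E\Delta^2=2nv$ and $\E\Delta^4\le2nv+3(2nv)^2\le4(2nv)^2$. H\"older's inequality gives $\E|\Delta|\ge(\E\Delta^2)^{3/2}/(\E\Delta^4)^{1/2}\ge\sqrt{2nv}/2$. Thus
\begin{equation}
\label{eq:lower}
\PP(X=O)\ge v+\frac{\E|\Delta|}{2n}\ge v+\frac14\sqrt{\frac{2v}n}.
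\end{equation}

\ourparagraph{Case 2} Let $v<1/n$ and $k=\lfloor1/v\rfloor$. Put mass $v$ on $(n+1)^{-i}$ for $1\le i\le k$, and the rest on $(n+1)^{-k-1}$. The price is then the highest bid. The probability that exactly two bidders make this bid is at least
\[
\binom n2v^2\sum_{i=1}^k(1-iv)^{n-2}\ge\binom n2v\int_v^1(1-s)^{n-2}\,\mathrm ds=\frac{nv}2(1-v)^{n-1}\ge\frac{nv}{2e}.
\]
Hence $\PP(X=O)\ge1/n+v/(2e)$, which completes the proof of the first claim.

For the second, take $v=1/2$ in Case 1. As $f(X',Y)$ is independent of $X$, it equals $X$ with probability $1/2$. By (\ref{eq:lower}), $f(X,Y)$ does so with probability at least $1/2+1/(4\sqrt n)$.
\end{proof}

\section{Discussion}
\label{sec:discu}

Corollary \ref{cor:entropy} does not hold for every symmetric function that returns one of its inputs. Suppose that the output is the smallest most frequent input, and that the inputs are uniform on $\{1,\dots,n\}$. The maximum load of $n$ balls in $n$ bins \cite{RS} then gives a vulnerability of order $\log n/(n\log\log n)$. By Theorem \ref{thm:main}, no choice of $n$ equally likely price levels makes the auction behave in this way.

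In Theorem \ref{thm:stable}, it matters that the bid is redrawn and not deleted. Let $n\ge3$, and let a bid be $1$ with probability $1/n$ and $p$ otherwise, where $\frac n{n-1}<p<\frac{n-1}{n-2}$. With probability $(1-1/n)^n$, the target bids $p$ and exactly one spectator bids $1$. The price is then $p$, and deleting the targeted bid changes it to $1$. So no vanishing bound that is uniform in the prior holds for deletion.

The upper bounds fail if the attacker may choose the other bids, or if the priors may differ arbitrarily: whenever $X$ exceeds $n$ times every other bid, we have $O=X$. They are also averages, and some bid is always equal to the price. Finally, our constants are large. The results give the order of the leakage, and finding constants that are useful for moderate $n$ remains open.

\section{Conclusion}
\label{sec:conclu}

For independent and identically distributed bids, announcing the optimal price leaves a bid with min-entropy $\min\{\HH(X),\log n\}$, up to an absolute additive constant. This holds for every prior, and against an attacker who knows all the other bids. Such an attacker gains at most $O(1/\sqrt n)$ on average in any task about the targeted bid with gains in $[0,1]$. In the worst case over priors, this rate cannot be improved.

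\end{document}
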